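# Dictionary Atoms Suffice for Domain Invariance in Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine which domain shifts a deep Convolutional Neural Network (CNN) can correct when only its dictionary atoms are adapted. The channel-mixing coefficients are frozen, and are arbitrary up to a small Gaussian perturbation. We prove that such a network, of width $C$ and without skip connections, reproduces every CNN that fits in its width. Each reproduced layer costs $\tilde O(C^3)$ frozen layers and $4C^2+2$ domain-specific scalars. The reproduction is exact for activations that are linear near zero. It follows that, in a convolutional generative model, atoms can correct a domain shift if and only if the target images determine the source features. Two atoms per layer suffice at Gaussian initialization. For worst-case coefficients, the number needed for exact reproduction is precisely one more than a Radon–Hurwitz number, which is $2\log_2C+O(1)$. The main step is an exact factorization of every real matrix through a prescribed sequence of low-dimensional matrix spaces.

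## 1 Introduction

A network trained on one visual domain often fails on another, and storing a separate network for every domain is expensive. Wang, Cheng, Sapiro and Qiu [19] proposed to write each filter as a combination of a few spatial atoms, share the combination coefficients, and give each domain its own atoms. They asked how large a class of domain shifts can be corrected in this way. Their theorem covers small spatial deformations of the filters of a generative CNN, with an error proportional to the deformation. Their experiments suggested a larger class.

Two obstacles stand in the way of a general answer. First, a layer has only a handful of atoms, however wide it is, and each atom treats all channels alike. Any substantial change in channel mixing must be assembled over many layers. Second, long products of frozen random matrices are exponentially ill-conditioned, so depth appears to destroy the signal that it should correct.

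In this paper, we use the second obstacle to overcome the first. Between two products with well-separated singular values, a single layer can be tuned to exchange two neighboring singular directions and to leak a chosen amount of one into the other. The separation makes these adjustments almost independent, and a fixed-point argument removes the remaining interaction exactly.

Our main contributions are the following:

- We factor every real $C\times C$ matrix through polynomially many prescribed, perturbed matrix spaces. Each space is used once, and only $4C^2+1$ scalars vary. At least $C^2$ are necessary.
- We deduce that atoms alone reproduce arbitrary CNNs, and we characterize the domain shifts that they can correct.
- We find the exact number of atoms per layer that this requires for worst-case coefficients.

## 2 Filter Decomposition with Frozen Coefficients

### 2.1 Atom-decomposed networks

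An image is a bounded function $x:\mathbb Z^2\to\mathbb R^n$, with norm $\|x\|=\sup_u|x(u)|$. This includes periodic images. Vector norms are Euclidean, and matrix norms are operator norms unless marked otherwise. Fix a width $C\ge2$. Images with fewer channels are padded with zero channels.

Following [15, 19], layer $l$ has $K$ real $3\times3$ atoms $\psi_{l,k}$ and $K$ coefficient matrices $A_{l,k}\in\mathbb R^{C\times C}$. The layer and the network of depth $D$ are

$$
W_lx=\sum_{k=1}^KA_{l,k}(\psi_{l,k}*x),\qquad F_\psi=W_D\circ\sigma\circ\cdots\circ\sigma\circ W_1 .
$$

Only the atoms may be chosen. Let $\mathbb 1_v$ be the unit impulse at $v\in\mathbb Z^2$. If $\psi_{l,k}=\theta_k\mathbb 1_0$, the layer multiplies each pixel by

$$
A_l(\theta)=\sum_k\theta_kA_{l,k}.
$$

### 2.2 Regular networks

Let $\mathcal N_d$ be the class of networks $V_d\circ\sigma\circ\cdots\circ\sigma\circ V_1$. Here $V_m$ is an arbitrary convolution from $n_{m-1}$ to $n_m$ channels with filters of odd size $q_m\times q_m$. We require that the network fit in width $C$, meaning $q_m^2n_{m-1}\le C$ for all $m$, and $n_d\le C$. Biases are included by appending a constant channel to the input and carrying it along.

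## 3 Provable Universality of Adaptive Atoms

In this section, we state the positive results. All proofs are in the appendices.

For $j=2^{4a+b}\cdot(\text{odd})$ with $0\le b\le3$, the Radon–Hurwitz number is $\rho(j)=8a+2^b$. Put

$$
R(C)=\max_{j\le C}\rho(j)=\rho\big(2^{\lfloor\log_2C\rfloor}\big)=2\log_2C+O(1).
$$

We use two classical facts [1, 2].

- *(Hurwitz–Radon.)* If $K\le\rho(j)$, there are real $j\times j$ matrices $E_1=I,E_2,\dots,E_K$ with $|\sum_k\theta_kE_kv|=|\theta||v|$ for all $\theta,v$.
- *(Adams; Adams–Lax–Phillips.)* If $K>\rho(j)$, any $K$ real $j\times j$ matrices have a singular linear combination with a nonzero real coefficient vector.

Our assumptions are as follows.

- **(A1)** The activation $\sigma$ is continuous, $\sigma(0)=0$, and $\sigma'(0)$ exists and is nonzero.
- **(A2)** $A_{l,k}=\bar A_{l,k}+\varepsilon C^{-1/2}G_{l,k}$, where $0<\varepsilon\le1$, the $\bar A_{l,k}$ are arbitrary deterministic matrices of norm at most 1, and the entries of all $G_{l,k}$ are independent standard Gaussians.
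- **(A3)** Either $K>R(C)$, or $K\ge2$ and all $\bar A_{l,k}$ vanish.

Assumption (A1) covers tanh, ELU, GELU and SiLU. It also covers ReLU layers whose bias $\mathbf 1-W_l\mathbf 1$ preserves the baseline image $\mathbf 1$. Measured from the baseline, such a layer has $\sigma(u)=\max(u,-1)$. This rule adds no parameters, and is of the kind used for the generative net in [19].

In (A2), the $\bar A_{l,k}$ may be pretrained coefficients. Their norm bound is a normalization, since atoms can be rescaled. The perturbation has norm of order $\varepsilon$. Below, $c$ denotes positive absolute constants and $0<\delta<1$.

**Channel transforms.** We first show that the frozen layers can mix channels arbitrarily.

**Theorem 1.** *Assume (A2) and (A3), and let*

$$
D\ge c\,\varepsilon^{-2}C^3\log^2\frac{C}{\varepsilon\delta}.
$$

*With probability at least $1-\delta$, one can select $4C^2$ layers, and a great-circle arc in the unit sphere of $\mathbb R^K$ for each of them, with the following property. Every $T\in\mathbb R^{C\times C}$ can be written as*

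$$
T=\gamma\,A_D(\theta_D)\cdots A_1(\theta_1),\qquad\gamma>0,
$$

*where $\theta_l$ lies on its arc in the selected layers, and $\theta_l=e_1$ in all other layers.*

A smooth map of fewer than $C^2$ variables has an image of measure zero in $\mathbb R^{C\times C}$. The parameter count is therefore optimal up to a constant factor.

**Network transforms.** The same holds for deep nonlinear networks.

**Theorem 2.** *Assume (A1)–(A3), and let $D\ge c\,d\,\varepsilon^{-2}C^3\log^2\frac{Cd}{\varepsilon\delta}$. With probability at least $1-\delta$, for every $f\in\mathcal N_d$, every bounded set $\mathcal X$ of inputs and every $\tau>0$, there are atoms with*

$$
\sup_{x\in\mathcal X}\|F_\psi(x)-f(x)\|\le\tau .
$$

*If $\sigma$ is linear near zero, one may take $\tau=0$. For given filter sizes $q_m$, only $d(4C^2+2)$ scalars vary with $f$, $\mathcal X$ and $\tau$, and each of them affects a single layer.*

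Neither the depth nor the parameter count depends on the accuracy or on the weights of $f$. One draw of the coefficients serves all domains simultaneously.

**Provable invariance.** We now take a discrete version of the generative model of [19], with no relation imposed between the two generators. Let $\mathcal H$ be a closed, translation-invariant subset of $([-1,1]^{m})^{\mathbb Z^2}$ in the product topology. A common representation $h\in\mathcal H$ produces images $X_s=\mathcal G_s(h)$ and $X_t=\mathcal G_t(h)$, and the source features are $F_s(X_s)$. The maps $\mathcal G_s,\mathcal G_t,F_s$ are arbitrary stride-one CNNs with continuous activations. Let $X_t$ have $n$ channels and the features $n'$.

**Theorem 3.** *Assume (A1)–(A3) for an infinite sequence of layers. Suppose that $\sigma$ is not a polynomial and that $C\ge9(n+n'+2)$. Almost surely, the following are equivalent for every such model.*

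1. *For every $\tau>0$, there are a depth and atoms with $\sup_{h\in\mathcal H}\|F_\psi(X_t,\mathbf 1)-F_s(X_s)\|\le\tau$.*
2. *Whenever $\mathcal G_t(h)=\mathcal G_t(h')$, also $F_s(\mathcal G_s(h))=F_s(\mathcal G_s(h'))$.*

Condition 2 is necessary for any method that sees only the target image. Given enough depth, atoms therefore correct every shift in this model that can be corrected at all.

## 4 The Number of Atoms

The bound $K>R(C)$ cannot be lowered, even at unlimited depth.

**Theorem 4.** *Let $K\le R(C)$ and $0<\alpha\le1$, and assume (A1). There are matrices $\bar A_1,\dots,\bar A_K$ of norm 1 such that the following holds at every depth, whenever $\|A_{l,k}-\bar A_k\|\le\alpha/(4\sqrt K)$ for all $l,k$.*

*(a) No atoms make $F_\psi$ agree near zero with the map that deletes the first of the $C$ channels.*

*(b) If all difference quotients of $\sigma$ lie in $[\alpha,1]$, there is an orthogonal matrix $T$ with $\sup_{\|x\|\le1}\|F_\psi(x)-Tx\|\ge1/\sqrt2$ for all atoms.*

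Take these means in (A2), with $\varepsilon\le\alpha/(16\sqrt K)$. By the standard bound $\mathbb P(\|G\|>2\sqrt C+t)\le e^{-t^2/2}$, the hypothesis fails with probability at most $DK\exp(-\alpha^2C/(128K\varepsilon^2))$. Thus $R(C)+1$ atoms give exact universality at polynomial depth, while $R(C)$ atoms can fail up to exponential depth.

| Width $C$ | 4 | 16 | 64 | 128 | 256 | 512 |
|---|---|---|---|---|---|---|
| Atoms needed, Gaussian initialization | 2 | 2 | 2 | 2 | 2 | 2 |
| Atoms needed, worst-case means | 5 | 10 | 13 | 17 | 18 | 19 |

More than nine $3\times3$ atoms are linearly dependent. They are not redundant here, because each multiplies its own frozen matrix.

## 5 Related Work

Work on adapting a small part of a network follows two directions. The first designs methods. Filter decomposition [15] has been used for domain adaptation [19], continual learning [14] and fine-tuning with frozen coefficients [8]. The second studies expressive power. Giannou et al. [10] and Burkholz [7] reproduce target networks by tuning the normalization layers of random networks, and Zeng and Lee [22] do so with low-rank updates. In these results the number of tuned parameters in a layer grows at least linearly with the width. Zhang [23] studies approximation when the weights depend affinely on a short latent vector. Cuchiero et al. [9] interpolate finite data sets with five scalar controls in continuous time.

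The closest factorization results are over $\mathbb C$. Building on Ye and Lim [21], Ye [20] factors matrices through $2C+5$ generic subspaces of dimension $2C-1$. Theorem 4 shows that genericity alone is not enough for low-dimensional real subspaces. For real matrix products with few controls, Bochi and Gourmelon [5] prove generic regularity, which is a local property.

Several ingredients of our proofs come from earlier work.

- Singular-value gaps for perturbed non-stationary products were proved by Bednarski, DeWitt and Quas [3]. Lemma 2 is a version with explicit dependence on dimension. It combines their reduction to partial flags with Virtser's operator-norm method, as used by Goldsheid [11].
- Exchanging expanding directions is familiar from Bochi and Viana [6], and steering by instability from Shinbrot et al. [17].
- Wiring diagrams are a standard tool for matrix factorization [4]. Lemma 4 is in the spirit of smoothed Gaussian elimination [16].
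- Running an activation in its linear range, and serializing a wide network, follow Kidger and Lyons [12]. See Stier [18] for convolutional serialization.

## 6 Conclusion

We showed that freezing the decomposition coefficients does not restrict which domain shifts a deep CNN can correct, and we determined how many atoms exact reproduction takes. These are existence results. The atoms that we construct may require very high precision, and we do not show that gradient descent or unlabeled data can find them. The optimal depth in Theorem 1 remains open between the counting bound $C^2/K$ and $\tilde O(C^3)$.

## A Correction by a Single Pass

We begin with the deterministic part of the argument. Throughout, $\operatorname{poly}(x)$ denotes a bound of the form $cx^c$, and $r=\varepsilon/\sqrt C$. A triangular matrix is *unipotent* if its diagonal entries are 1.

For $1\le j<C$, let $w_j(y)$ be the identity matrix with its block on the indices $j,j+1$ replaced by $\begin{pmatrix}y&1\\1&0\end{pmatrix}$. Put $w_C(y)=\operatorname{diag}(1,\dots,1,y)$ and $w_0(y)=I$.

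Let $M\ge1$. A continuous path $g:[-1,1]\to\mathbb R^{C\times C}$ with $\|g(t)\|\le M$ is an **$M$-switch of type $j$** if every $Z$ in the closed $1/M$-neighborhood of its image has a factorization

$$
Z=L\,\Delta\,w_j(y)\,U, \tag{1}
$$

depending continuously on $Z$, such that:

- $L$ is lower unipotent, $U$ is upper unipotent, and $\|L^{\pm1}\|,\|U^{\pm1}\|\le M$;
- $\Delta$ is diagonal and invertible;
- if $j\ge1$, then $y>0$ when $\|Z-g(1)\|\le1/M$, and $y<0$ when $\|Z-g(-1)\|\le1/M$.

A list of types is *complete* if deleting its zeros leaves $1,2,\dots,C$ repeated $C$ times. A positive diagonal matrix $\Sigma$ is *$\Lambda$-separated* if $\Sigma_{aa}\ge\Lambda\Sigma_{a+1,a+1}$ for all $a<C$. Let $\mathcal T(M)$ be the set of matrices of norm at most $M$ all of whose lower-right square blocks have inverses of norm at most $M$.

**Lemma 1.** *There is $\Lambda=\operatorname{poly}(CM)$ with the following property. Let $g_1,\dots,g_N$ be $M$-switches whose list of types $j_1,\dots,j_N$ is complete, and let $\Sigma_0,\dots,\Sigma_N$ be $\Lambda$-separated. Let $H\in\mathcal T(M)$, and let $S$ be diagonal with $0\le S_{11}\le\dots\le S_{CC}$. Then there are $\lambda>0$ and $t\in[-1,1]^N$ such that*

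$$
P(t):=\Sigma_Ng_N(t_N)\cdots\Sigma_1g_1(t_1)\Sigma_0=\lambda SH .
$$

*Proof.* We first establish a fact about the matrices $w_j$.

**Fact 1.** Let $\Omega_1,\dots,\Omega_N$ be invertible and diagonal, and let $B$ be upper triangular. The equation

$$
\Omega_Nw_{j_N}(\xi_N)\cdots\Omega_1w_{j_1}(\xi_1)=B
$$

has a solution $\xi$ that is linear in $B$ and continuous in $(B,\Omega)$.

To see this, follow $C$ strands, with strand $a$ starting at position $a$. For $1\le j<C$, the matrix $w_j(\xi)$ sends $e_j\mapsto e_{j+1}+\xi e_j$ and $e_{j+1}\mapsto e_j$. It exchanges two strands, and adds $\xi$ times the value of the descending strand to the ascending one.

In repetition $a$, strand $a$ descends from position 1 to position $C$, passing the strands $a+1,\dots,C,1,\dots,a-1$. It is then scaled by $w_C$. Write $\xi_{ba}$ for the parameter used when it passes strand $b$, and $\xi_{aa}$ for the scaling. After $C$ repetitions every strand is back in its starting position.

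Set $\xi_{ba}=0$ for $b>a$. The input $e_a$ stays on strand $a$ until repetition $a$. It then leaves a deposit on each strand $b<a$ and is scaled. None of these strands descends again. The product is therefore upper triangular with entries $c_{ba}\xi_{ba}$, where $c_{ba}$ is a product of diagonal entries of the $\Omega_i$. Taking $\xi_{ba}=B_{ba}/c_{ba}$ proves the fact.

*The unknowns.* Put $\zeta=1/(4M^2)$. Let $\mathcal D$ be the set of tuples

$$
(t,\ X_0,\dots,X_N,\ Y_1,\dots,Y_{N-1})
$$

in which $t\in[-1,1]^N$, each $X_i$ is lower unipotent, and all $X_i,Y_i$ are within Frobenius distance $\zeta$ of $I$. This set is compact and convex. Put $Y_N=I$.

The matrix $Y_ig_i(t_i)X_{i-1}$ is within $3M\zeta\le1/M$ of $g_i(t_i)$. So (1) defines continuous functions on $\mathcal D$ by

$$
Y_ig_i(t_i)X_{i-1}=L_i\Delta_iw_{j_i}(y_i)U_i,\qquad1\le i\le N. \tag{2}
$$

Define a lower unipotent matrix $X'$ by $X'_{ba}=(X_N^{-1})_{ba}S_{aa}/S_{bb}$ for $b>a$, with $0/0=0$. Then

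$$
X_NSX'=S,\qquad\|X'-I\|_F\le2\zeta .
$$

Hence $H'=X'H$ is within $1/(2M)$ of $H$ and belongs to $\mathcal T(2M)$. Let $L_0$ be the lower unipotent matrix whose column $a$, below the diagonal, is $-(H'_{>a,>a})^{-1}H'_{>a,a}$. Then $H'L_0$ is upper triangular, and $\|L_0\|_F\le5M^2\sqrt C$.

Let $\xi$ be given by Fact 1 with $\Omega_i=\Sigma_i\Delta_i$ and the upper triangular matrix

$$
B=\lambda\,S\,(H'L_0)\,\Sigma_0^{-1}U_1^{-1}. \tag{3}
$$

Then $\xi/\lambda$ is continuous on $\mathcal D$ and does not depend on $\lambda$. By compactness and the definition of a switch, we can fix $\lambda>0$ so small that, whenever $j_i\ge1$,

$$
y_i>\xi_i\ \text{ if }t_i=1,\qquad y_i<\xi_i\ \text{ if }t_i=-1. \tag{4}
$$

*The fixed point.* Define a continuous map on $\mathcal D$ by

$$
X_i\leftarrow\Sigma_iL_i\Sigma_i^{-1}\quad(0\le i\le N),\qquad
Y_i\leftarrow L_i\Sigma_i^{-1}U_{i+1}\Sigma_iL_i^{-1}\quad(1\le i<N),
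$$

and by replacing $t_i$ with the point of $[-1,1]$ nearest to $t_i-y_i+\xi_i$. If $j_i=0$, leave $t_i$ unchanged.

Both conjugations by $\Sigma_i$ shrink every off-diagonal entry by a factor of at least $\Lambda$. The new $X_i$ and $Y_i$ are therefore within $\operatorname{poly}(CM)/\Lambda$ of $I$, and this is at most $\zeta$ for a suitable $\Lambda$. By Brouwer's theorem there is a fixed point. There, (4) forces $t_i\in(-1,1)$, and hence $y_i=\xi_i$, whenever $j_i\ge1$.

At the fixed point, direct substitution gives

$$
\Sigma_NL_N=X_N\Sigma_N,\qquad
U_{i+1}X_i^{-1}\Sigma_iY_i^{-1}L_i=\Sigma_i\quad(1\le i<N),\qquad
X_0^{-1}\Sigma_0L_0=\Sigma_0 .
$$

Solve (2) for $g_i(t_i)$ and insert the result in $P(t)$. These identities and (3) yield

$$
P(t)L_0=X_N\big[\Omega_Nw_{j_N}(\xi_N)\cdots\Omega_1w_{j_1}(\xi_1)\big]U_1\Sigma_0
=\lambda X_NSX'HL_0=\lambda SHL_0 .
$$

Since $L_0$ is invertible, the lemma follows. ∎

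## B Proofs of the Theorems

We need three probabilistic estimates, Lemmas 2–4, which are presented in Appendix C. Write $Z^{[i]}$ for the upper-left $i\times i$ block of $Z$, and $s_i(Z)$ for the least singular value of that block. We also use Gaussian elimination in the following form.

**Fact 2.** Partition $\{1,\dots,C\}$ into consecutive blocks. Suppose that $\|Z\|\le M$ and that $s_i(Z)\ge1/M$ whenever a block ends at $i<C$. Then $Z=L\Gamma U$, with $L$ and $U$ block lower and upper unipotent and $\Gamma$ block diagonal. The matrices $L^{\pm1},U^{\pm1},\Gamma$, and their derivatives in $Z$, have norm at most $\operatorname{poly}(CM)$.

Indeed, the off-diagonal blocks of $L$ and $L^{-1}$ are, up to sign, submatrices of the matrices $Z_{>i,\le i}(Z^{[i]})^{-1}$. The same holds for $U$ after transposing, and $\Gamma=L^{-1}ZU^{-1}$. Moreover, if a block ends at $i$ and $Z^{[i]}$ is invertible, the inverse of that block of $\Gamma$ is the lower-right corner of $(Z^{[i]})^{-1}$.

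### Proof of Theorem 1

Put $\ell=\log(C/(\varepsilon\delta))$, $m=\lceil c\ell\rceil$ and $N=C^2m$. Divide the network into four consecutive *passes*. Each pass has $N$ single layers, separated and flanked by $N+1$ *buffers* of at least $cr^{-2}\ell$ layers each. This uses $O(\varepsilon^{-2}C^3\ell^2)$ layers, and any surplus goes into a buffer. Set $\theta_l=e_1$ in the buffers.

Consider one pass. Write its buffer products as $Q_i=O_i\Sigma_iO_i'$, with $O_i,O_i'$ orthogonal and the singular values decreasing. If the $i$-th single layer has index $l_i$, put $Z_i(\theta)=O_i'A_{l_i}(\theta)O_{i-1}$. The pass computes

$$
O_N\,\Sigma_NZ_N(\theta_{l_N})\cdots\Sigma_1Z_1(\theta_{l_1})\Sigma_0\,O_0' .
$$

Conditionally on the buffers, the $Z_i$ are independent and again satisfy (A2) and (A3).

Split the single layers into $C^2$ consecutive groups of size $m$, and assign to the groups the types $1,\dots,C$ repeated $C$ times. For suitable constants and $M=\operatorname{poly}(C/(\varepsilon\delta))$, each of the following events fails with probability at most $\delta/12$.

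1. Every group contains a layer that gives an $M$-switch of the assigned type along some arc. By Lemma 3, the failure probability is at most $C^2(4/5)^m$.
2. Every constant path $Z_i(e_1)$ is an $M$-switch of type 0. This follows from Lemma 4(a), Markov's inequality for the Frobenius norms, and Fact 2 with singleton blocks.
3. Every $\Sigma_i$ is $\Lambda$-separated, for the $\Lambda$ of Lemma 1. This follows from Lemma 2, since $\log(NC\Lambda/\delta)=O(\ell)$.

With probability at least $1-\delta$, these events hold in all four passes. Select one switch in each group, and set $\theta_l=e_1$ in the remaining layers. By Lemma 1, a pass can produce a positive multiple of $O_NSHO_0'$, for every $H\in\mathcal T(M)$ and every nonnegative nondecreasing diagonal $S$.

We claim that for any orthogonal $O,O'$ there are $H,H'\in\mathcal T(\operatorname{poly}(C))$ with $HOH'=O'$. Take $H$ standard Gaussian and $H'=G^{-1}$, where $G=O'^{\mathsf T}HO$ is also standard Gaussian. By Lemma 4(a) and Markov's inequality, with positive probability the following all have norm at most $\operatorname{poly}(C)$: the matrices $H$ and $G$, the inverses of the lower-right blocks of $H$, and the inverses of the upper-left blocks of $G$. The inverse of a lower-right block of $G^{-1}$ is a Schur complement in $G$, so it is polynomially bounded too. This proves the claim. We take $M$ to exceed this bound.

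Use $S=I$ in the first pass. By the claim, the first two passes can produce a positive multiple of $O_*SO$, where $O_*$ is a fixed orthogonal matrix, $S$ is any admissible diagonal matrix, and $O$ is any orthogonal matrix. Likewise the last two passes, both with $S=I$, can produce a positive multiple of any orthogonal matrix. The singular value decomposition of $T$, with singular values in increasing order, completes the proof. ∎

### Proof of Theorem 2

Divide the network into $d$ blocks. Each block has $2C$ *gathering* layers, followed by layers to which Theorem 1 applies with failure probability $\delta/d$.

*One convolution, ignoring activations.* Let $V$ have $q\times q$ filters and $n$ input channels, with $q^2n\le C$. For each of the four unit vectors $v\in\mathbb Z^2$, give $(q-1)/2$ gathering layers the atoms $\psi_1=\mathbb 1_0$ and $\psi_2=\mathbb 1_v$. Give the remaining gathering layers $\psi_1=\mathbb 1_0$. All unspecified atoms are zero. On $n$-channel images these layers compute

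$$
x\mapsto\sum_uJ_u\,x(\cdot-u),\qquad J_u\in\mathbb R^{C\times n},
$$

where $u$ ranges over the centered $q\times q$ square.

The $C\times q^2n$ matrix $J=[J_u]_u$ is almost surely injective. Its minors are polynomials in the coefficients, so it suffices to give one example. Embed $\mathbb R^n\otimes\mathbb R^{\mathbb Z_q^2}$ in $\mathbb R^C$ so that $\mathbb R^n\otimes e_0$ is the span of the first $n$ channels. Take $A_{l,1}=I$, and let $A_{l,2}$ be the cyclic shift by $v$ on the second factor. Then $J_uz=c_u\,z\otimes e_u$ with $c_u\ge1$, and $J$ is injective.

Choose $T$ with $TJ_u=V(u)$ for all $u$, and realize it by Theorem 1. The block now computes a convolution $\tilde V$ that agrees with $V$ on zero-padded images.

*Restoring the activations.* Let the block have $D'$ layers. Multiply the atoms of its first layer by $\eta$, and those of its last layer by $\eta^{-1}\sigma'(0)^{1-D'}$. By (A1), $\sigma(\eta u)/\eta\to\sigma'(0)u$ uniformly on bounded sets as $\eta\to0$. So the block, up to its last pre-activation, converges to $\tilde V$ uniformly on bounded sets. If $\sigma$ is linear near zero, it equals $\tilde V$ on any given bounded set once $\eta$ is small.

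Apply this to $V_1,\dots,V_d$. The activation between blocks preserves zero padding and is uniformly continuous on bounded sets, so both conclusions pass to the composition. Each block varies $4C^2$ arc parameters and two gains, with $\gamma$ absorbed in the last gain. ∎

### Proof of Theorem 3

Condition 1 implies condition 2, because equal target images give equal outputs.

Assume condition 2. The set $\mathcal X=\mathcal G_t(\mathcal H)$ is bounded, translation-invariant, and compact in the product topology. The formula

$$
\phi(\mathcal G_t(h))=F_s(\mathcal G_s(h))(0)
$$

defines a map $\phi:\mathcal X\to\mathbb R^{n'}$. It is continuous, since a continuous surjection between compact Hausdorff spaces is a quotient map.

By the Stone–Weierstrass theorem, $\phi$ is uniformly approximated by polynomials in finitely many pixels. For continuous non-polynomial $\sigma$, networks with one hidden layer are dense in the continuous functions on any compact subset of a Euclidean space [13]. By translation equivariance, $F_s(X_s)$ is therefore approximated, uniformly in $h$ and in the pixel, by a finite sum

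$$
\sum_\nu a_\nu\,\sigma(\omega_\nu*X_t+b_\nu), \tag{5}
$$

where $a_\nu\in\mathbb R^{n'}$, $b_\nu\in\mathbb R$, and each $\omega_\nu$ is a finitely supported filter with one output channel.

We compute (5) with $3\times3$ filters on $n+n'+2$ channels. These hold the input, the constant $\mathbf 1$, the running sum, and one scratch channel. A layer can shift the scratch channel by one pixel and add any combination of the input and constant channels. Following a lattice path through the support of $\omega_\nu$ that ends at the origin, we accumulate $\omega_\nu*X_t+b_\nu$. We then apply $\sigma$, add $a_\nu$ times the result to the sum, and clear the scratch channel. A last layer outputs the sum.

Wherever a channel should skip the activation, use $\sigma(\eta u)/(\eta\sigma'(0))\to u$ and absorb the two factors in the adjacent filters. Since $C\ge9(n+n'+2)$, the function (5) is a uniform limit of networks in one class $\mathcal N_d$.

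Letting $\delta\to0$ in Theorem 2 shows that, almost surely, for every $d$ some depth satisfies its conclusion. This event does not depend on the model, and on it condition 1 follows. ∎

### Proof of Theorem 4

Let $j=2^{\lfloor\log_2C\rfloor}$. Take Hurwitz–Radon matrices $E_1,\dots,E_K$ on $\mathbb R^j$, and put $\bar A_k=E_k\oplus0$. On constant images, layer $l$ acts as $A_l(\theta_l)$, where $\theta_{l,k}=\sum_u\psi_{l,k}(u)$. By hypothesis,

$$
\|A_l(\theta)-\bar A(\theta)\|\le\alpha|\theta|/4 .
$$

Write $v=(v',v'')\in\mathbb R^j\times\mathbb R^{C-j}$, and let $\mathcal K=\{v:|v''|\le|v'|\}$. For $v\in\mathcal K$ we have $|v|\le\sqrt2|v'|$, so $z=A_l(\theta)v$ satisfies

$$
|z'|\ge0.6\,|\theta||v'|,\qquad|z''|\le0.4\,\alpha|\theta||v'|. \tag{6}
$$

(a) On constant images, the derivative of $F_\psi$ at zero is $\sigma'(0)^{D-1}A_D(\theta_D)\cdots A_1(\theta_1)$. It is zero if some $\theta_l=0$. Otherwise, by (6), it maps $e_1$ to a nonzero vector. In neither case is it $I-e_1e_1^{\mathsf T}$.

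(b) The activation multiplies each coordinate by a number in $[\alpha,1]$, so (6) shows that $F_\psi$ preserves $\mathcal K$. If $j<C$, choose $T$ with $Te_1=e_{j+1}$. This vector is at distance $1/\sqrt2$ from $\mathcal K$.

If $j=C$, then $\det\bar A(\theta)>0$ for $\theta\neq0$. This holds by connectedness when $K\ge2$, and because $C$ is even when $K=1$. The perturbation is too small to change this sign. On constant images, $F_\psi$ is therefore either zero or an orientation-preserving homeomorphism fixing zero. Let $T$ be a reflection. If $|F_\psi(v)-Tv|<1$ on the unit sphere, then $F_\psi$ is nonzero, and the straight-line homotopy gives $F_\psi$ and $T$ the same degree. This is a contradiction. ∎

## C Probabilistic Estimates

Write $\operatorname{sv}_j(Q)$ for the $j$-th largest singular value of $Q$.

**Lemma 2.** *Let $Q=A_b\cdots A_1$, where the $A_l=\bar A_l+rG_l$ are independent and $\|\bar A_l\|\le1$. For $1\le j<C$ and $\Lambda\ge1$,*

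$$
\mathbb P\big(\operatorname{sv}_j(Q)\le\Lambda\operatorname{sv}_{j+1}(Q)\big)\le\operatorname{poly}(C)\,\Lambda^{1/2}e^{-cr^2b}.
$$

*Proof.* Consider pairs $\mathcal F=(F\subset F')$ of subspaces of dimensions $j-1$ and $j+1$. Choose measurably an orthonormal basis of each plane $F'\cap F^\perp\cong F'/F$. Fix $\mathcal F_0$ and put $\mathcal F_l=A_l\mathcal F_{l-1}$. Let $B_l$ be the $2\times2$ matrix that $A_l$ induces between the planes. Given all the $\mathcal F_l$, the $B_l$ are independent, and the law $\mu_l$ of $B_l$ depends only on $(\mathcal F_{l-1},\mathcal F_l)$.

*A unitary representation.* Give the projective line its uniform probability measure. For unit vectors $v$, define

$$
(\pi(B)f)([v])=\frac{|\det B|^{-1/2}}{|B^{-1}v|}\,f([B^{-1}v]).
$$

This is a unitary representation of $GL_2(\mathbb R)$ on $L^2$. The measure with density $|\pi(B)f|^2$ is the push-forward by $B$ of the one with density $|f|^2$. If $\kappa$ denotes the condition number, then $\langle\pi(B)1,1\rangle\ge\kappa(B)^{-1/2}$.

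Let $h_1=I+e_1e_2^{\mathsf T}$ and $h_2=I+e_2e_1^{\mathsf T}$. There is an absolute $c_0>0$ such that

$$
\max_i\|\pi(h_i)f-f\|\ge c_0\quad\text{for all unit }f. \tag{7}
$$

Otherwise, a weak limit of densities $|f|^2$ would be invariant under both $h_i$. But the only invariant probability measure of each $h_i$ is the point mass at its fixed point, and the two fixed points differ.

*One step.* Put $n=\lceil16/r\rceil$ and $k_i=I+(h_i-I)/n$, so that $k_i^n=h_i$. Condition on the past, and let $v_1,v_2$ be the basis chosen for $\mathcal F_{l-1}$. Replacing $A_l$ with $A_l(I+v_1v_2^{\mathsf T}/n)$ leaves $\mathcal F_l$ unchanged and replaces $B_l$ with $B_lk_1$. Given the restriction of $A_l$ to $v_2^\perp$, this only translates the Gaussian vector $A_lv_2$ by $A_lv_1/n$. The total variation distance between the two laws is thus at most

$$
\frac{\mathbb E|A_lv_1|}{2nr}\le\frac{1+r\sqrt C}{2nr}\le\frac1{16}.
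$$

The same holds for $k_2$. By Markov's inequality, with probability at least $1/2$ over $\mathcal F_l$, the law $\mu_l$ is within total variation distance $1/4$ of both its right translates by $k_1$ and $k_2$.

Suppose this happens. For unit $f$, put $\bar f=\pi(\mu_l)f:=\int\pi(B)f\,d\mu_l(B)$ and

$$
\beta=1-\|\bar f\|^2=\int\|\pi(B)f-\bar f\|^2\,d\mu_l(B).
$$

The set $\mathcal E=\{B:\|\pi(B)f-\bar f\|\le2\sqrt\beta\}$ has measure at least $3/4$. So $\{B:Bk_i\in\mathcal E\}$ has measure at least $1/2$, and the two sets meet. By unitarity, $\|\pi(k_i)f-f\|\le4\sqrt\beta$. Now (7) gives $c_0\le4n\sqrt\beta$, and hence $\|\pi(\mu_l)\|\le1-cr^2$.

In all cases $\|\pi(\mu_l)\|\le1$. Conditional independence, followed by successive conditioning, gives

$$
\mathbb E\,\kappa(B_b\cdots B_1)^{-1/2}\le\mathbb E\prod_l\|\pi(\mu_l)\|\le e^{-cr^2b}. \tag{8}
$$

*Comparison with singular values.* Now let $\mathcal F_0$ be spanned by the initial columns of an independent standard Gaussian matrix $G$. Then (8) still holds. Condition on $Q$. By rotation invariance we may take $Q=\Sigma$ diagonal and decreasing.

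By Lemma 4(a) and Fact 2, with probability at least $1/2$ we have $G=L\Gamma U$ with $\Gamma$ diagonal and $\|L^{\pm1}\|_F\le\operatorname{poly}(C)$. The matrix $L'=\Sigma L\Sigma^{-1}$ and its inverse obey the same bound. Write $\Sigma=L'\Sigma L^{-1}$. The factor $L^{-1}$ maps $\mathcal F_0$ to the coordinate pair, on which $\Sigma$ induces $\operatorname{diag}(\operatorname{sv}_j,\operatorname{sv}_{j+1})$. Passing to a subquotient does not increase norms, so

$$
\kappa(B_b\cdots B_1)\le\operatorname{poly}(C)\,\operatorname{sv}_j(Q)/\operatorname{sv}_{j+1}(Q)
$$

with conditional probability at least $1/2$. Together with (8), this proves the lemma. ∎

**Lemma 3.** *Let $Z(\theta)=\sum_k\theta_kZ_k$ be one layer satisfying (A2) and (A3), and let $1\le j\le C$. With probability at least $1/5$, the restriction of $Z$ to some great-circle arc is a $\operatorname{poly}(C/\varepsilon)$-switch of type $j$.*

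*Proof.* Since $R(C)\le C$, we may discard atoms and assume $K\le C+1$.

*Step 1: a sign change.* Split the noise into independent parts of standard deviations $r_2=r/(10^5C^3)$ and $r_1=\sqrt{r^2-r_2^2}\ge r/2$. Let $Z'$ include only the part of size $r_1$.

With probability at least $1/2$, there is a unit vector $\theta_0$ for which $Z'(\theta_0)^{[j]}$ is singular. If $K>R(C)$, this always holds, by the Adams–Lax–Phillips theorem. If the means vanish, the determinants at $e_1$ and $e_2$ have opposite signs with probability $1/2$. Choose $\theta_0$ as a measurable function of $Z'$. Almost surely $\theta_0\ne\pm e_1$.

Given $Z'$, the sign of $\det Z(\theta_0)^{[j]}$ is uniform. Indeed, the reflection along a left null vector of $Z'(\theta_0)^{[j]}$ fixes that matrix, preserves the law of the remaining noise, and reverses the determinant.

By Lemma 4(a), $s_j(Z'(e_1))\ge r/(200C^2)$ with probability at least $0.99$. With probability at least $0.99$, the remaining noise at $e_1$ has norm at most $10Cr_2$, which is too small to change the sign there. So $\det Z(e_1)^{[j]}$ and $\det Z(\theta_0)^{[j]}$ have opposite signs with probability at least $0.23$.

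*Step 2: the other minors.* With probability at least $0.99$, we have $\sum_k\|Z_k\|_F^2\le(20C)^2$. Then $Z$ is bounded by $20C$ on the sphere and is $20C$-Lipschitz.

The arc from $e_1$ to $\theta_0$ depends only on $Z'$. Cover it by $O(C/\eta)$ points at spacing $\eta/(20C)$. Apply Lemma 4(b) at these points, conditionally on $Z'$, with noise level $r_2$ and threshold $2\eta$. Apply Lemma 4(a) at the two endpoints. Outside a further event of probability $\operatorname{poly}(C/\varepsilon)\eta^{1/3}$,

- no point of the arc has both $s_j\le\eta$ and $s_i\le\eta$ for some $i\ne j$;
- $s_j>\eta$ at both endpoints.

Choose $\eta=1/\operatorname{poly}(C/\varepsilon)$ so that this probability is at most $0.01$. All the events above then hold together with probability at least $1/5$.

*Step 3: the factorization.* The function $\operatorname{sign}(\det Z^{[j]})\,s_j(Z)$ is continuous. Take a subarc on which it runs from $-\eta$ to $\eta$ and stays in $[-\eta,\eta]$. On this subarc $s_i>\eta$ for all $i\ne j$.

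Put $p=\det Z^{[j]}/\det Z^{[j-1]}$, where $\det Z^{[0]}=1$. At the two ends $p$ has opposite signs. Also $|p|\ge\eta$ there, because $1/p$ is an entry of $(Z^{[j]})^{-1}$.

Apply Fact 2 on the $\eta/2$-neighborhood of the subarc. Use singleton blocks, except for the block $\{j,j+1\}$ when $j<C$. Let $M_1=\operatorname{poly}(C/\varepsilon)$ bound the resulting norms and derivatives. If $j=C$, the last entry of $\Gamma$ is $p$, and we obtain (1) with $y=p$. The endpoint signs persist within distance $\eta/(2M_1)$.

If $j<C$, the $2\times2$ block of $\Gamma$ has the form $\begin{pmatrix}p&q\\q'&p'\end{pmatrix}$, and its determinant has absolute value at least $\eta^2/4$. Put $\eta_1=\eta^2/(16M_1)$. Shrink the subarc so that $p$ runs between $-\eta_1$ and $\eta_1$ and stays in that range.

Within distance $\eta_1/(2M_1)$ of the new subarc, $p$ changes by at most $\eta_1/2$. There $|pp'|\le\eta^2/8$, so $|q|\ge\eta^2/(8M_1)$, and $q$ has constant sign. The identity

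$$
\begin{pmatrix}p&q\\q'&p'\end{pmatrix}
=\begin{pmatrix}1&0\\p'/q&1\end{pmatrix}
\begin{pmatrix}q&0\\0&q'-pp'/q\end{pmatrix}
\begin{pmatrix}p/q&1\\1&0\end{pmatrix}
$$

gives (1) with $y=p/q$, after the first factor is absorbed in $L$. In both cases all bounds are polynomial, and we orient the arc so that $y$ goes from negative to positive. ∎

**Lemma 4.** *Let $Z=\bar Z+\nu G$, where $\bar Z$ is any deterministic matrix and $G$ is standard Gaussian. Let $0<\nu,\eta\le1$ and $M\ge1$.*

*(a) $\mathbb P(s_i(Z)\le\eta)\le C^2\eta/\nu$.*

*(b) For $i<k$, $\ \mathbb P\big(s_i(Z)\le\eta,\ s_k(Z)\le\eta,\ \|Z\|\le M\big)\le\operatorname{poly}(CM/\nu)\,\eta^{4/3}$.*

*Proof.* A Gaussian vector with covariance $\nu^2I$ lies within distance $t$ of a fixed subspace of codimension at least $m$ with probability at most $(t/\nu)^m$.

(a) If $s_i(Z)\le\eta$, some row of $Z^{[i]}$ is within $\sqrt C\eta$ of the span of the others. Condition on the other rows and take a union bound.

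(b) Put $\tau=\eta^{2/3}$. We may assume $\tau<1/\sqrt C$, since otherwise the bound is trivial. On the event in question, take a unit vector $u$ with $|u^{\mathsf T}Z^{[k]}|\le\eta$.

Suppose that $|u_b|\ge\tau$ for some $b>i$. Then row $b$ of $Z^{[k]}$ is within $\eta/\tau$ of the span of the other rows. Those rows determine $s_i(Z)$. By (a), this case has probability at most

$$
C\cdot\frac{\eta}{\tau\nu}\cdot\frac{C^2\eta}{\nu}=\frac{C^3}{\nu^2}\,\eta^{4/3}.
$$

Otherwise, $|u_a|\ge1/\sqrt C$ for some $a\le i$. Row $a$ of $Z^{[k]}$ is then within $\sqrt C(\eta+\sqrt C\tau M)\le2CM\tau$ of the span of the other rows among the first $i$. That span has codimension at least 2 in $\mathbb R^k$. So this case has probability at most $C(2CM\tau/\nu)^2=4C^3M^2\eta^{4/3}/\nu^2$. ∎
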